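\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\ts}[1]{\mathsf{#1}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\Proj}{\mathbf{\Pi}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Image space projection in nearly linear time and logarithmic precision:\\ recurrences with given roots and weighted polynomials}
\author{Claude}
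\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variable projection methods for low-rank signal estimation repeatedly project a time series of length $N$ onto the solutions of a linear recurrence of order $r$. We prove that, given the characteristic roots, the orthogonal projection can be computed with error at most $\varepsilon$ times the norm of the data in $O(N\log^8(N/\varepsilon))$ operations on numbers of $O(\log(N/\varepsilon))$ bits. This holds for every $r<N$ and for arbitrary roots, however clustered or multiple. The result extends to autoregressive weights, to series with gaps, and to a damped modified Gauss--Newton step. The cost then depends polynomially on the number of gaps and on the logarithms of the damping parameter and of the condition number of the weights. These results come from a nearly linear algorithm for weighted polynomial least squares of arbitrary degree on a circle or a segment, which depends on the node spacing only through its logarithm. Its main step finds well-conditioned interpolation nodes by solving a constrained equilibrium problem of potential theory. The bounds are asymptotic, and no practical efficiency is claimed.
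\end{abstract}

\section{Introduction}\label{sec:intro}

Let a time series $\ts X=\ts S+\bm\epsilon$ of length $N$ be observed, where $\bm\epsilon$ is noise and the signal $\ts S=(s_1,\dots,s_N)^\T$ is a sum of products of polynomials, exponentials and sinusoids. Such a signal obeys a generalized linear recurrence relation
\[
a_1s_n+a_2s_{n+1}+\dots+a_{r+1}s_{n+r}=0,\qquad n=1,\dots,N-r,
\]
with a nonzero vector $\mb a\in\mathbb C^{r+1}$. We write these equations as $\mb Q^\T(\mb a)\ts S=\mb 0$. Their solutions form the $r$-dimensional \emph{image space} $\calZ(\mb a)$, which is determined by the roots of the characteristic polynomial $g_{\mb a}(z)=\sum_{k=0}^r a_{k+1}z^k$.

The weighted least-squares estimate of $\ts S$ minimizes $\|\ts X-\ts Y\|_{\mb W}$ over the union of the image spaces. This is Hankel structured low-rank approximation; see the review \cite{GU}. Variable projection methods search over $\mb a$, and for each trial vector they need the projection
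\begin{equation}\label{eq:proj}
\Proj_{\calZ(\mb a),\mb W}\ts X=\argmin_{\ts Y\in\calZ(\mb a)}\|\ts X-\ts Y\|_{\mb W}.
\end{equation}
We ask how much it costs to compute \eqref{eq:proj} when rounding errors are taken into account.

The difficulty is already present for $g_{\mb a}(z)=(z-1)^r$ and $\mb W=\mb I$, when \eqref{eq:proj} is polynomial regression on equispaced points. If $r$ is proportional to $N$, the monomial basis is exponentially ill-conditioned, and so is the Chebyshev basis \cite{CR}. A tiny perturbation of either basis matrix can then change its column space completely.

\textbf{Different approaches to computing \eqref{eq:proj}.}
Let $t$ be the largest multiplicity of a root of $g_{\mb a}$ on the unit circle. The method of Usevich and Markovsky \cite{UM} factorizes a banded matrix with condition number $O(N^{2t})$. Zvonarev and Golyandina \cite{ZG} embed $\mb Q^\T(\mb a)$ in a circulant and rotate the Fourier grid away from the roots. This lowers the condition number to $\Theta(N^t)$. For autoregressive noise of order $p$, their modified Gauss--Newton (MGN) iteration takes $O(Nr^2+Np^2+rN\log N)$ operations.

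When the roots are given and distinct, \eqref{eq:proj} is a Vandermonde least-squares problem. Pivoted elimination on the associated Cauchy matrix gives accurate results in $O(Nr^2)$ operations \cite{Demmel,CCDM}. Methods based on discrete orthogonal polynomials take $O(Nr)$ or $O(Nr^2)$ operations \cite{Reichel,BNT}. Algebraic superfast algorithms use nearly linearly many exact operations \cite{Pan}, but they need long numbers, and their known bit complexity is quadratic when $r$ is proportional to $N$ \cite{PT}. Hierarchical solvers \cite{XXCB,WEB} are nearly linear in working precision. They solve a problem with a slightly perturbed matrix, so their error in the projection depends on its condition number. We know of no algorithm that has subquadratic bit complexity for arbitrary roots and all $r$.

\textbf{The proposed approach.}
We show that neither the order nor the position of the roots need affect the cost or the precision. Let $b\ge\log_2N$ be the required number of correct binary digits. All operations below are on numbers of $O(b)$ bits.
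\begin{enumerate}
\item Given the roots, the orthogonal projection onto $\calZ(\mb a)$ is computed in $O(Nb^8)$ operations, for every $r<N$ (Theorem~\ref{th:image}). Since the answer has $N$ entries, this is optimal up to a power of $b$.
\item The same holds for weight matrices of displacement rank $d$, with an extra factor $d^3$, if the weights and their condition number on $\calZ(\mb a)$ are at most $2^{O(b)}$. Autoregressive noise of any order has $d=2$, and each gap in the series adds $O(1)$ to $d$. A damped MGN step has the same cost (Theorem~\ref{th:mgn}).
\item The fitted values in weighted polynomial least squares of any degree are computed in $O(Nb^8)$ operations, for any $N$ nodes on a circle or a segment that are $2^{-b}$ apart and any weights whose logarithms are at most $2^b$ in modulus (Theorem~\ref{th:poly} and Corollary~\ref{cor:line}).
\end{enumerate}

The starting point is the rotated grid of \cite{ZG}, on which $\calZ(\mb a)$ becomes the space of polynomials of degree less than $r$ multiplied by $1/g_{\mb a}$. We use the Lagrange basis of this space on $r$ selected grid points. The central problem is to select, in nearly linear time, points for which this basis is well-conditioned. We relax the selection to a convex equilibrium problem for electric charges. A maximum principle shows that Newton's method solves it in $O(b^2)$ steps, and the solution can be rounded with only a polynomial loss in conditioning (Theorem~\ref{th:nodes}).

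Several ingredients are borrowed. Interpolation bases of nearly maximal volume are usually found by pivoting \cite{Demmel,SV}. The constrained equilibrium problem is due to Rakhmanov \cite{Rakh}; see also \cite{DS}, its use for discrete orthogonal polynomials in \cite{BKMM}, and the numerical method of \cite{HVB}. Replacing a charge distribution by unit charges is a standard device of potential theory \cite{ST}. Our analysis of Newton's method in the maximum norm is in the spirit of algorithms for matrix scaling \cite{ALOW,CMTV}, and it uses the property of the logistic function exploited in \cite{Bach}. Fast summation \cite{GR}, hierarchical inversion \cite{AD} and the passage from Toeplitz to Cauchy structure \cite{GKO} are known. We include their short proofs in order to control the word length.

\textbf{Structure of the paper.}
Section~\ref{sec:repr} describes the representation of the image space and the computational tools. Section~\ref{sec:nodes} solves the selection problem. Section~\ref{sec:proj} contains the algorithms for projections and for the MGN step. Section~\ref{sec:comp} compares them with earlier methods, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

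\textbf{Main notation.}
Series are set in sans serif, and other vectors and matrices in bold. We work over $\mathbb C$; for real $\mb a$, $\mb W$ and $\ts X$ the projection \eqref{eq:proj} is real. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_\infty$ is the maximum norm or its operator norm, and $\|\ts Y\|_{\mb W}^2=\ts Y^*\mb W\ts Y$. The vector of ones is $\mb 1$, and $\mb 1_\calJ$ is the indicator of a set $\calJ$. Scalar functions act on vectors entrywise.

\section{Representation of the image space}\label{sec:repr}

\subsection{Weighted polynomials and rotated grids}

Let $z_1,\dots,z_N$ be nodes on the unit circle, numbered in cyclic order, and let $w_1,\dots,w_N$ be nonzero complex weights. Put
\[
\calU_r(\mb w)=\big\{(w_jp(z_j))_{j=1}^N:\ p\text{ is a polynomial},\ \deg p<r\big\}.
\]
The nodes are given by their arguments and the weights by their complex logarithms. Our standing assumption is
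\begin{equation}\label{eq:ass}
1\le r<N\le2^b,\qquad |z_j-z_k|\ge\eta\ \ (j\ne k),\qquad 2^{-b}\le\eta\le1,\qquad|\log w_j|\le2^b .
\end{equation}
In particular, the weights may be exponentially large or small in $N$.

A \emph{rotated grid} $\calW$ is the set of solutions of $z^N=e^{\ii\alpha}$ for a real $\alpha$. The matrix $\mb F=(N^{-1/2}z_j^n)_{n,j=1}^N$ of such a grid is unitary, and we write $\widehat{\ts Y}=\mb F^*\ts Y$. The next lemma restates \cite[Lemmas 4.1 and 4.2]{ZG}.

\begin{lemma}\label{lem:grid}
Let $g_{\mb a}$ have no roots in $\calW$, and put $w_j=1/g_{\mb a}(z_j)$. Then $\ts Y\in\calZ(\mb a)$ if and only if $\widehat{\ts Y}\in\calU_r(\mb w)$.
\end{lemma}
\begin{proof}
For any $\mb c\in\mathbb C^{r+1}$,
\begin{equation}\label{eq:Q}
\big(\mb Q^\T(\mb c)\ts Y\big)_n=N^{-1/2}\sum_{j}\widehat{\ts Y}_j\,g_{\mb c}(z_j)\,z_j^n,\qquad n=1,\dots,N-r .
\end{equation}
Let $p$, with $\deg p<N$, interpolate the values $\widehat{\ts Y}_jg_{\mb a}(z_j)$. For $\mb c=\mb a$, the sum in \eqref{eq:Q} is $Ne^{\ii\alpha}$ times the coefficient of $z^{N-n}$ in $p$. All these coefficients vanish exactly when $\deg p<r$.
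\end{proof}

\begin{remark}
Multiplying the weights by factors $1+\delta_j$ with $|\delta_j|\le\delta<1$ moves each unit vector of $\calU_r(\mb w)$ by at most $\delta$. Hence it changes the orthogonal projector by at most $\delta$. The ratio of the largest weight to the smallest, which is the condition number $\Theta(N^t)$ of \cite{ZG}, does not enter this bound.
\end{remark}

\subsection{The Lagrange basis}

For a set $\calJ\subset\{1,\dots,N\}$ of size $r$, define
\begin{equation}\label{eq:omega}
\omega_m=w_m\prod_{k\in\calJ\setminus\{m\}}(z_m-z_k),\qquad m=1,\dots,N.
\end{equation}
By Lagrange's formula, $\mb y\in\calU_r(\mb w)$ if and only if
\begin{equation}\label{eq:lagr}
y_i=\sum_{j\in\calJ}C_{ij}y_j\quad\text{for all } i\notin\calJ,\qquad\text{where}\quad C_{ij}=\frac{\omega_i}{\omega_j\,(z_i-z_j)}.
\end{equation}
We write \eqref{eq:lagr} as $\mb K\mb y=\mb 0$, where the $(N-r)\times N$ matrix $\mb K$ consists of an identity block and the block $-\mb C$. Thus $\mb K\mb K^*\succeq\mb I$, and $\mb K$ is well-conditioned whenever the entries of $\mb C$ are not large.

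\subsection{Model of computation and fast matrix operations}

An \emph{operation} is an arithmetic operation, a comparison or an evaluation of an elementary function, performed with rounding on fixed-point numbers of $O(b)$ bits. It takes $b^{O(1)}$ bit operations. Our algorithms are deterministic. They read only $O(b)$ digits of each input number, but their error is measured from the exact answer for the exact input.

We call a quantity \emph{moderate} if its modulus or norm is $2^{O(b)}$. It is \emph{computed accurately} if, for any prescribed constant $C$, it is obtained with absolute error at most $2^{-Cb}$, where $C$ affects only the constants in $O(\cdot)$. These constants never depend on the data, and $b$ may always be replaced by a constant multiple. Sums, matrix products and fast Fourier transforms (FFT) of accurately known moderate arrays are computed accurately. We use this without comment.

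\begin{lemma}\label{lem:sum}
Assume \eqref{eq:ass}. Let $\zeta_1,\dots,\zeta_n$, $n\le N$, lie in the closed unit disc, and for all $j,k$ let either $\zeta_k=z_j$ or $|\zeta_k-z_j|\ge\eta$. Then the $N$ sums $\sum_{k:\,\zeta_k\ne z_j}\log(z_j-\zeta_k)$ are computed accurately, modulo $2\pi\ii$, in $O(Nb^2)$ operations.
\end{lemma}

Bisect $\{1,\dots,N\}$ recursively to obtain a binary tree of intervals of depth at most $b$. Consider a square matrix $\mb A$ with between one and four rows and columns attached to each node $z_j$, and let $\mb A_I$ be its principal submatrix for an interval $I$. A \emph{hierarchical form of rank $k$} stores the $\mb A_I$ of the leaves explicitly. For an interval $I$ with children $I_1,I_2$, it stores moderate matrices $\mb U_I,\mb V_I$ with $k$ columns such that
\begin{equation}\label{eq:hier}
\mb A_I=\diag(\mb A_{I_1},\mb A_{I_2})+\mb U_I\mb V_I^* .
\end{equation}
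A product with a vector then takes $O(Nkb)$ operations. We say that a matrix \emph{admits} a form if we can construct one that approximates it accurately.

\begin{lemma}\label{lem:form}
Assume \eqref{eq:ass}. A matrix with a given moderate diagonal and off-diagonal entries $\log|z_j-z_k|$, or $1/(z_j-z_k)$, admits a hierarchical form of rank $O(b^2)$. The construction takes $O(Nb^3)$ operations.
\end{lemma}

Moderate diagonal scalings preserve the rank of a form, and ranks add under sums and under the assembly of block matrices. We say that $\mb H$ has \emph{Cauchy rank} $d$ if it is given by its diagonal and by a representation
\[
H_{jk}=\sum_{l=1}^d \frac{p_{lj}\,q_{lk}}{z_j-z_k},\qquad j\ne k,
\]
in which all numbers are moderate and accurately known. Such a matrix admits a form of rank $O(db^2)$.

\begin{lemma}\label{lem:solve}
Let $\mb A$ admit a hierarchical form of rank $k\le2^{O(b)}$, and let $\mb A+\mb A^*\succeq2^{-O(b)}\mb I$. Then an accurate approximation to $\mb A^{-1}$ is constructed from the form in $O(Nk^2(k+b^2))$ operations. Its product with a moderate vector, and its diagonal, are computed accurately in $O(Nkb)$ operations.
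\end{lemma}

The proofs of Lemmas~\ref{lem:sum}--\ref{lem:solve} are in Appendix~\ref{app:fast}.

\section{Choice of the interpolation nodes}\label{sec:nodes}

\subsection{The equilibrium problem}

Put $\varphi_j=\log|w_j|$. Then $\log|\omega_m|$ is the difference between $\varphi_m$ and the logarithmic potential at $z_m$ of unit charges at the other nodes of $\calJ$. We want this difference to be not much larger at the empty nodes than at the occupied ones. In other words, the charges should be close to equilibrium, with at most one charge per node.

We first allow fractional charges $\mu_j\in[0,1]$. Choose a moderate integer
\[
\Gamma\ge8\big(\|\bm\varphi\|_\infty+N\log(8N/\eta)+\log(8N)\big),
\]
and define
\[
G^0_{jk}=-\log|z_j-z_k|\ \ (j\ne k),\qquad G^0_{jj}=\log(8N/\eta),\qquad
\mb G=\mb G^0+\Gamma\mb 1\mb 1^\T,\qquad \mb h=\bm\varphi+\Gamma r\mb 1 .
\]
The terms with $\Gamma$ force the total charge to be close to $r$. For $0<\beta\le1$, consider the minimization of
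\begin{equation}\label{eq:energy}
\tfrac12\bm\mu^\T\mb G\bm\mu-\mb h^\T\bm\mu+\beta^{-1}\sum_j\big(\mu_j\log\mu_j+(1-\mu_j)\log(1-\mu_j)\big)
\end{equation}
over $[0,1]^N$. Let $\sigma(y)=1/(1+e^{-y})$. The stationarity condition is $\bm\mu=\sigma(\beta\mb v)$, where
\begin{equation}\label{eq:field}
\mb v=\mb h-\mb G\,\sigma(\beta\mb v).
\end{equation}

The matrix $\mb G$ has a large norm. The following maximum principle shows that the linearization of \eqref{eq:field} nevertheless has a small inverse in the maximum norm.

\begin{lemma}\label{lem:max}
We have $\mb G\succeq\mb I$. For every diagonal $\mb D\succeq\mb 0$, the matrix $\mb I+\mb G\mb D$ is invertible, and
\[
\|(\mb I+\mb G\mb D)^{-1}\mb G\mb D\|_\infty\le2,\qquad\|(\mb I+\mb G\mb D)^{-1}\|_\infty\le3 .
\]
\end{lemma}
\begin{proof}See Section~\ref{app:max}.\end{proof}

\subsection{Newton's method and rounding}

The Newton step for \eqref{eq:field} is
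\begin{equation}\label{eq:newton}
\mb v^+=\mb v-(\mb I+\mb G\mb D)^{-1}\big(\mb v-\mb h+\mb G\sigma(\beta\mb v)\big),\qquad\mb D=\beta\diag\sigma'(\beta\mb v).
\end{equation}
Fix a moderate $M\ge\|\mb h\|_\infty+\|\mb G\|_\infty$ and put $\Lambda=2\log(3M)$. Thus $1\le\Lambda=O(b)$.

\begin{lemma}\label{lem:path}
For $0<\beta\le1$, equation \eqref{eq:field} has a unique solution $\mb v(\beta)$, and $\|\mb v(\beta)\|_\infty\le M$. Moreover:
\begin{enumerate}
\item if $0<\beta\le\beta'\le1$, then $\beta'\|\mb v(\beta')-\mb v(\beta)\|_\infty\le3\Lambda(\beta'/\beta-1)$;
\item if $\beta\|\mb v-\mb v(\beta)\|_\infty\le1/4$, then $\|\mb v^+-\mb v(\beta)\|_\infty\le\frac13\|\mb v-\mb v(\beta)\|_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}See Section~\ref{app:path}.\end{proof}

Therefore $\beta$ can be multiplied by $1+\Omega(1/b)$ after each Newton step. Algorithm~\ref{alg:nodes} follows the solution up to $\beta=1$ and then rounds its partial sums.

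\begin{algorithm}
\caption{Choice of the interpolation nodes}\label{alg:nodes}
\textbf{Input}: nodes, weights and $r$ satisfying \eqref{eq:ass}.
\begin{algorithmic}[1]
\State Set $\beta=1/(8M)$ and $\mb v=\mb 0$.
\While{$\beta<1$}
\State Replace $\beta$ by $\min\{1,(1+1/(30\Lambda))\beta\}$, rounded down, and make one step \eqref{eq:newton}.
\EndWhile
\State Make $\lceil\log_3(100N)\rceil$ further steps \eqref{eq:newton}, and compute $\widetilde{\bm\mu}=\sigma(\mb v)$.
\State Form $\bm\mu'$ from $\widetilde{\bm\mu}$ by changing entries below $1/(8N)$ to $0$ and entries above $1-1/(8N)$ to $1$.
\State Put $n_j=\lfloor\mu'_1+\dots+\mu'_j+1/2\rfloor$ for $j=0,\dots,N$.
\State\Return $\calJ=\{j:n_j>n_{j-1}\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:nodes}
Under assumption \eqref{eq:ass}, Algorithm~\ref{alg:nodes} takes $O(Nb^8)$ operations. It returns a set $\calJ$ of size $r$ such that
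\[
|\omega_i|\le(16N/\eta)^8\,|\omega_j|\qquad\text{for all } i\notin\calJ,\ j\in\calJ .
\]
In particular, all entries of the matrix $\mb C$ in \eqref{eq:lagr} are at most $(16N/\eta)^9$ in modulus.
\end{theorem}
\begin{proof}See Section~\ref{app:nodes}.\end{proof}

The bound on $\mb C$ involves neither the weights nor the degree.

\section{Calculation of projections}\label{sec:proj}

\subsection{Weighted polynomial least squares}

All projections below are instances of one constrained problem.

\begin{proposition}\label{prop:main}
Let $\calU$ be a space $\calU_r(\mb w)$ satisfying \eqref{eq:ass}, or the Cartesian product of two such spaces with the same nodes. Let $\mb H\succeq\mb 0$ consist of $N\times N$ blocks of Cauchy rank at most $d$, where $1\le d\le 2^{O(b)}$. Suppose that $\mb y^*\mb H\mb y\ge2^{-O(b)}\|\mb y\|^2$ for $\mb y\in\calU$. Then, for a moderate vector $\mb f$, the minimizer of
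\[
\mb y^*\mb H\mb y-2\operatorname{Re}\mb f^*\mb y,\qquad\mb y\in\calU,
\]
is computed accurately in $O(Nd^3b^8)$ operations.
\end{proposition}

\begin{proof}
For each factor of $\calU$, find $\calJ$ by Theorem~\ref{th:nodes} and compute the numbers $\log\omega_m$ by Lemma~\ref{lem:sum}. Take a real $c$ within $1$ of $\min_{j\in\calJ}\log|\omega_j|$. By Theorem~\ref{th:nodes}, the numbers $\omega_ie^{-c}$ for $i\notin\calJ$ and $e^c/\omega_j$ for $j\in\calJ$ are moderate. They are computed accurately from their logarithms. Hence \eqref{eq:lagr} represents $\mb K$ as a set of rows of a matrix of Cauchy rank one. For a product of two spaces, let $\mb K$ be block diagonal. In both cases $\ker\mb K=\calU$ and $\mb K\mb K^*\succeq\mb I$.

The minimizer is the first component of the solution of
\begin{equation}\label{eq:kkt}
\mb A_0\begin{pmatrix}\mb y\\ \mb q\end{pmatrix}=\begin{pmatrix}\mb f\\ \mb 0\end{pmatrix},\qquad
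\mb A_0=\begin{pmatrix}\mb H&\mb K^*\\-\mb K&\mb 0\end{pmatrix}.
\end{equation}
We claim that $\mb A_0^{-1}$ exists and is moderate. Suppose that $\mb A_0$ maps $(\mb y,\mb q)$ to $(\mb f_1,\mb f_2)$. Put $\mb y_0=-\mb K^*(\mb K\mb K^*)^{-1}\mb f_2$ and $\mb y_1=\mb y-\mb y_0$. Then $\|\mb y_0\|\le\|\mb f_2\|$ and $\mb y_1\in\calU$. Multiplying the first equation by $\mb y_1^*$ gives $\mb y_1^*\mb H\mb y_1=\mb y_1^*(\mb f_1-\mb H\mb y_0)$, so
\[
\|\mb y_1\|\le2^{O(b)}(\|\mb f_1\|+\|\mb f_2\|).
\]
Finally, $\|\mb q\|\le\|\mb K^*\mb q\|=\|\mb f_1-\mb H\mb y\|$. This proves the claim.

Consequently, $(\mb A_0+\theta\mb I)^{-1}$ approximates $\mb A_0^{-1}$ accurately if $\theta=2^{-Cb}$ with a large constant $C$. The Hermitian part of $\mb A_0+\theta\mb I$ is at least $\theta\mb I$. When the unknowns are grouped by nodes, this matrix admits a hierarchical form of rank $O(db^2)$. Lemma~\ref{lem:solve} inverts it in $O(Nd^3b^6)$ operations.
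\end{proof}

\begin{theorem}\label{th:poly}
Assume \eqref{eq:ass} and let $\|\mb f\|\le1$. The orthogonal projection of $\mb f$ onto $\calU_r(\mb w)$ is computed with error at most $2^{-b}$ in $O(Nb^8)$ operations. So are all diagonal entries of the projector, that is, the leverage scores.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:main} with $\mb H=\mb I$. The projector is then the upper left block of $\mb A_0^{-1}$, and Lemma~\ref{lem:solve} provides its diagonal.
\end{proof}

\begin{corollary}\label{cor:line}
Let $1\le r<N\le2^b$. Let $\xi_1,\dots,\xi_N\in[-1,1]$ be at least $2^{-b}$ apart, and let $|\log w_j|\le2^b$ and $\|\mb f\|\le1$. Let $p$ minimize $\sum_j|f_j-w_jp(\xi_j)|^2$ among polynomials of degree less than $r$. Then the vector $(w_jp(\xi_j))_{j=1}^N$ is computed with error at most $2^{-b}$ in $O(Nb^8)$ operations.
\end{corollary}
\begin{proof}
Put $z=(1+\ii\xi)/(1-\ii\xi)$. This maps $[-1,1]$ into the unit circle without decreasing distances. The polynomials of degree less than $r$ in $\xi$ are exactly the functions $(1-\ii\xi)^{r-1}\widetilde p(z)$ with $\deg\widetilde p<r$. Sort the nodes and apply Theorem~\ref{th:poly} with the weights $w_j(1-\ii\xi_j)^{r-1}$.
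\end{proof}

\subsection{Calculation of $\Proj_{\calZ(\mb a),\mb W}\ts X$}

The recurrence may be given in either of two forms.
\begin{itemize}
\item[(R)] \emph{By its roots}: $g_{\mb a}(z)=\prod_{k\le r_1}(z-\zeta_k)\prod_{r_1<k\le r}(1-\overline{\zeta_k}z)$, where $|\zeta_k|\le1$. Up to a scalar factor, every nonzero $\mb a\in\mathbb C^{r+1}$ has this form.
\item[(V)] \emph{By its values}: a rotated grid that contains no root is given, together with the numbers $\log g_{\mb a}(z_j)$, which are at most $2^b$ in modulus.
\end{itemize}

Let $\mb R$ be the $N\times N$ matrix that shifts a series down by one position and inserts a zero. We assume that $\mb W\succeq\mb 0$ is given by $d$ pairs of \emph{displacement generators}:
\begin{equation}\label{eq:displ}
\mb W-\mb R\mb W\mb R^\T=\sum_{l=1}^d\mb p_l\mb q_l^*,\qquad 1\le d\le N,\qquad\|\mb p_l\|,\|\mb q_l\|\le2^b .
\end{equation}
Then $\mb W$ is a sum of $d$ products of triangular Toeplitz matrices, and it can be applied with $O(d)$ FFTs \cite{Pan}.

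The identity matrix has $d=1$. By the Gohberg--Semencul formula \cite{Pan}, the inverse covariance matrix $\mb W_0$ of a stationary autoregression of any order $p<N$ has $d=2$, with generators formed from the autoregression coefficients. Missing values are handled in \cite{ZG} by taking $\mb W=\mb M\mb W_0\mb M$, where $\mb M$ is the diagonal indicator of the observed entries. Put $\mb M'=\mb R\mb M\mb R^\T$. Then $\mb R\mb M=\mb M'\mb R$, and hence
\[
\mb W-\mb R\mb W\mb R^\T=(\mb M-\mb M')\mb W_0\mb M+\mb M'\mb W_0(\mb M-\mb M')+\mb M'(\mb W_0-\mb R\mb W_0\mb R^\T)\mb M' .
\]
If the missing values form $m$ contiguous gaps, then $\mb M-\mb M'$ has at most $2m+1$ nonzero entries. So $d\le4m+4$, whatever the lengths of the gaps.

\begin{algorithm}
\caption{Calculation of $\Proj_{\calZ(\mb a),\mb W}\ts X$}\label{alg:proj}
\textbf{Input}: $\mb a$ in the form (R) or (V), generators of $\mb W$, and $\ts X$.
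\begin{algorithmic}[1]
\State In case (R), choose a rotated grid away from the roots and compute $\log g_{\mb a}(z_j)$ by Lemma~\ref{lem:sum}.
\State Find $\calJ$ by Algorithm~\ref{alg:nodes} with $w_j=1/g_{\mb a}(z_j)$, and form $\mb K$ from \eqref{eq:omega} and \eqref{eq:lagr}.
\State Compute $\widehat{\ts X}$ and a Cauchy representation of $\widehat{\mb W}=\mb F^*\mb W\mb F$.
\State Solve \eqref{eq:kkt} with $\mb H=\widehat{\mb W}$ and $\mb f=\widehat{\mb W}\widehat{\ts X}$, as in Proposition~\ref{prop:main}.
\State\Return $\mb F\mb y$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:image}
Let $1\le r<N\le2^b$ and $\|\ts X\|\le1$. Let $\mb a$ be given in the form \textup{(R)} or \textup{(V)}, and let $\mb W\succeq\mb 0$ be given by \eqref{eq:displ}. Suppose that
\begin{equation}\label{eq:coer}
\|\ts Y\|_{\mb W}\ge2^{-b}\|\ts Y\|\qquad\text{for all }\ts Y\in\calZ(\mb a).
\end{equation}
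Then Algorithm~\ref{alg:proj} computes $\Proj_{\calZ(\mb a),\mb W}\ts X$ with error at most $2^{-b}$ in $O(Nd^3b^8)$ operations. In particular, for $\mb W=\mb I$ and arbitrary given roots, $O(Nb^8)$ operations suffice.
\end{theorem}
\begin{proof}See Section~\ref{app:image}.\end{proof}

\begin{remark}\label{rem:coef}
Suppose that only the coefficients are known, and normalize them by $\|\mb a\|_1=1$. For a rotated grid without roots, put $\chi=1/\min_j|g_{\mb a}(z_j)|$, and assume $\log\chi\le2^b$. A single FFT with $O(b+\log\chi)$-bit numbers then produces the form \textup{(V)}. For fixed $\mb a$ and a suitable rotation, $\chi=\Theta(N^t)$ by \cite[Theorem 4.1]{ZG}. Thus the multiplicity of the roots affects the word length in this one transform only.
\end{remark}

\subsection{The MGN step}

Let $\ts S=\Proj_{\calZ(\mb a),\mb W}\ts X$, and let $\mb a^2$ be the coefficient vector of $g_{\mb a}^2$. If $\ts S$ has rank $r$, the tangent subspace to the series of rank $r$ at $\ts S$ is $\calZ(\mb a^2)$ \cite[Theorem 2.3]{ZG}. The Gauss--Newton direction in the space of series is then $\Proj_{\calZ(\mb a^2),\mb W}(\ts X-\ts S)$.

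To update the recurrence itself, fix a rotated grid without roots and consider
\begin{equation}\label{eq:lm}
\min_{\ts V,\ \bm\Delta\in\mathbb C^{r+1}}\ \|\ts X-\ts S-\ts V\|_{\mb W}^2+\lambda\sum_{j=1}^N\Big|\frac{g_{\bm\Delta}(z_j)}{g_{\mb a}(z_j)}\Big|^2
\quad\text{subject to}\quad\mb Q^\T(\mb a)\ts V+\mb Q^\T(\bm\Delta)\ts S=\mb 0 .
\end{equation}
For $\lambda=0$, with one coordinate of $\bm\Delta$ set to zero, this is the MGN step of \cite[Theorem 3.1]{ZG}. For $\lambda>0$, it is a Levenberg--Marquardt version that penalizes the relative change of the characteristic polynomial.

\begin{theorem}\label{th:mgn}
Let the assumptions of Theorem~\ref{th:image} hold, and let $2r<N$. Each of the following is computed with error at most $2^{-b}$ in $O(Nd^3b^8)$ operations.
\begin{enumerate}
\item The series $\Proj_{\calZ(\mb a^2),\mb W}(\ts X-\ts S)$, provided that \eqref{eq:coer} holds on $\calZ(\mb a^2)$.
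\item The series $\ts V$ and the ratios $u_j=g_{\bm\Delta}(z_j)/g_{\mb a}(z_j)$ for the unique solution of \eqref{eq:lm} on the grid of Algorithm~\ref{alg:proj}, provided that $2^{-b}\le\lambda\le2^b$.
\item For the same solution, the updated values $\log g_{\mb a+\gamma\bm\Delta}(z_j)$ modulo $2\pi\ii$, for any step $\gamma\in[0,1]$ such that $|1+\gamma u_j|\ge2^{-b}$ for all $j$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{app:mgn}.\end{proof}

Thus a damped step leads from one recurrence in the form (V) to another, without forming coefficients or roots. If the data are real and the grid is closed under conjugation, then $\bm\Delta$ is real by uniqueness.

\section{Comparison of algorithms}\label{sec:comp}

Table~\ref{tab} compares the methods for $\mb W=\mb I$. The first two rows take coefficients as input and the others take roots; Remark~\ref{rem:coef} relates the two settings.

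\begin{table}[ht]
\centering
\caption{Computation of the orthogonal projection onto $\calZ(\mb a)$}\label{tab}
\small
\begin{tabular}{|l|l|l|}
\hline
Method & Operations & What governs the word length\\
\hline
Banded Cholesky \cite{UM} & $O(Nr^2)$ & condition number $O(N^{2t})$\\
Rotated circulant \cite{ZG} & $O(Nr^2+rN\log N)$ & condition number $\Theta(N^t)$\\
Pivoted Cauchy elimination \cite{Demmel,CCDM} & $O(Nr^2)$ & conditioning of the triangular factors\\
Hierarchical least squares \cite{WEB} & $N\operatorname{polylog}(N/\varepsilon)$ & conditioning of the Vandermonde matrix\\
Algorithm~\ref{alg:proj} & $O(N\log^8(N/\varepsilon))$ & only $N$ and $\varepsilon$\\
\hline
\end{tabular}
\end{table}

The comparison is theoretical. We have not optimized the exponents, and we report no numerical experiments. For small $r$ and well-separated roots, the earlier methods should be expected to be much faster. The gain is that one bound covers all orders and all roots, including the cases where the usual bases are exponentially ill-conditioned.

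\section{Conclusion}\label{sec:concl}

For a recurrence given by its roots, the orthogonal projection onto the image space has nearly linear bit complexity, uniformly in the order and in the roots. The same is true of the fitted values in weighted polynomial least squares on a circle or a segment, with polylogarithmic dependence on the node spacing. The reason is that a well-conditioned Lagrange basis can be found from an equilibrium problem in polylogarithmically many Newton steps.

Our algorithms return fitted values. They do not return the amplitudes of the exponentials or the monomial coefficients, which can be exponentially ill-conditioned. Theorem~\ref{th:mgn} concerns a single step, and its update of the recurrence requires damping. We do not address the convergence of the outer iteration; see \cite{KFL} for a recent analysis of variable projection in a related model. It remains open whether the dependence on the number of gaps can be removed, and whether Theorem~\ref{th:poly} holds for nodes anywhere in the complex plane.

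\appendix

\section{Details of the fast matrix operations}\label{app:fast}

\subsection{Proof of Lemmas~\ref{lem:sum} and \ref{lem:form}}

Rounding the points to $O(b)$ bits changes the required quantities negligibly, so we treat the points as exact. Consider an arc with midpoint $c$ and half-length $\rho\ge2^{-O(b)}$. Call $\zeta$ \emph{far} from the arc if $|\zeta-c|\ge2\rho$. For $z$ on the arc and far $\zeta$, put $s=(z-c)/\rho$ and $u=\rho/(\zeta-c)$. Then $|s|\le1$, $|u|\le1/2$, and $z-\zeta=(c-\zeta)(1-su)$. Therefore
\begin{equation}\label{eq:exp}
\log(z-\zeta)=\log(c-\zeta)-\sum_{m\ge1}\frac{s^mu^m}{m}\pmod{2\pi\ii},\qquad
\frac1{z-\zeta}=\frac1{c-\zeta}\sum_{m\ge0}s^mu^m .
\end{equation}
The first $O(b)$ terms give accurate approximations.

To prove Lemma~\ref{lem:sum}, bisect the circle repeatedly until $\rho<\eta/3$, keeping only the arcs that contain a node. There are $O(b)$ levels. For each $\zeta_k$, descend this tree. On reaching an arc from which $\zeta_k$ is far, add the truncated expansion of the logarithm to a polynomial in $s$ stored at that arc, and do not descend further. Only $O(1)$ arcs per level fail this test. If an arc of the last level fails it, the node on that arc is within $3\rho<\eta$ of $\zeta_k$. It therefore equals $\zeta_k$, and the term is correctly omitted. Finally, at each node, add the values of the $O(b)$ polynomials stored at the arcs containing it. The total cost is $O(Nb^2)$.

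To prove Lemma~\ref{lem:form}, take sibling intervals $I_1,I_2$ and the arc spanned by the nodes of $I_1$. A point of this arc at angular distance $\tau$ from the nearer end is at distance at least $(2/\pi)(\tau+\eta)$ from every node of $I_2$. Cover the arc by arcs centered at such points, with half-lengths $(\tau+\eta)/4$. These lengths grow geometrically from the ends, so $O(b)$ arcs suffice. All nodes of $I_2$ are far from each of them. Assign each node of $I_1$ to one covering arc and apply \eqref{eq:exp}, taking real parts for the logarithm. This gives moderate factors with $O(b^2)$ columns for the block $I_1\times I_2$, at cost $O((|I_1|+|I_2|)b^2)$. The block $I_2\times I_1$ is treated in the same way. Summing over the tree proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:solve}}

Since $\mb A^{-1}$ is moderate, we may replace $\mb A$ by the matrix stored in a sufficiently accurate form. After a moderate scaling, its Hermitian part is at least $2\mb I$. The same then holds for every $\mb A_I$. Let a moderate $M_0$ bound $\|\mb A\|+1$ and all $\|\mb U_I\|,\|\mb V_I\|$. Fix $\theta=2^{-Cb}\le1/(b+1)$.

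By induction on the height $h$ of $I$, we construct matrices $\mb B_I$ with
\begin{equation}\label{eq:ind}
\|\mb B_I^{-1}-\mb A_I\|\le(h+1)\theta .
\end{equation}
At the leaves, invert directly. Otherwise, put $\mb E=\diag(\mb B_{I_1},\mb B_{I_2})$ and $\widetilde{\mb A}=\mb E^{-1}+\mb U_I\mb V_I^*$. By \eqref{eq:hier} and the induction hypothesis, $\|\widetilde{\mb A}-\mb A_I\|\le h\theta$. Both $\mb E^{-1}$ and $\widetilde{\mb A}$ have Hermitian part at least $\mb I$, so $\|\mb E\|\le1$ and $\|\widetilde{\mb A}^{-1}\|\le1$. The Woodbury identity gives
\[
\widetilde{\mb A}^{-1}=\mb E-(\mb E\mb U_I\mb T^{-1})(\mb E^*\mb V_I)^*,\qquad
\mb T=\mb I+\mb V_I^*\mb E\mb U_I,\qquad\mb T^{-1}=\mb I-\mb V_I^*\widetilde{\mb A}^{-1}\mb U_I .
\]
Thus $\|\mb T\|,\|\mb T^{-1}\|\le1+M_0^2$. Hence $\mb T$ is inverted accurately in $O(k^3)$ operations, for example by the Cholesky factorization of $\mb T^*\mb T$ \cite[Chapter 10]{Higham}.

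Compute and store rounded values $\mb X_I\approx\mb E\mb U_I\mb T^{-1}$ and $\mb Y_I\approx\mb E^*\mb V_I$. Define $\mb B_I=\mb E-\mb X_I\mb Y_I^*$ exactly in terms of the stored numbers. The norms of these factors are bounded in terms of $M_0$ alone. So one word length $O(b)$, the same at all levels, ensures $\|\mb B_I-\widetilde{\mb A}^{-1}\|\le\theta/(2M_0^2)$. Since $\|\widetilde{\mb A}\|\le M_0$, this implies $\|\mb B_I^{-1}-\widetilde{\mb A}\|\le\theta$, and \eqref{eq:ind} follows. The errors of different levels therefore add rather than multiply.

At the root, \eqref{eq:ind} gives $\|\mb B-\mb A^{-1}\|\le(b+1)\theta$. The matrix $\mb B_I$ is a sum of $O(b)$ block diagonal matrices with blocks of rank $O(k)$. Its diagonal, and its product with a vector, take $O(|I|kb)$ operations. The work at $I$ is thus $O(|I|k^2b+k^3)$, which sums to $O(Nk^2(k+b^2))$.\qed

\section{Proofs of the main statements}

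\subsection{Proof of Lemma~\ref{lem:max}}\label{app:max}

Let $\bm\nu\in\mathbb R^N$. Spread the charge $\nu_k$ uniformly over the circle $|z-z_k|=\eta/2$, and the charge $-\sum_k\nu_k$ uniformly over the circle $|z|=e^\Gamma$. A uniform unit charge on $|z-c|=\rho$ has potential $-\log\max(|z-c|,\rho)$. The logarithmic energy of the whole system is therefore
\[
\bm\nu^\T\mb G\bm\nu-\log(4N)\|\bm\nu\|^2 .
\]
A compactly supported signed measure of finite energy and total mass zero has nonnegative energy \cite[Lemma I.1.8]{ST}. Hence $\mb G\succeq\mb I$. It follows that $\mb I+\mb G\mb D=\mb G(\mb G^{-1}+\mb D)$ is invertible, and that
\begin{equation}\label{eq:l1}
\|\bm\nu\|_1\le\sqrt N\,\|\mb G\bm\nu\|\le N\|\mb G\bm\nu\|_\infty .
\end{equation}

Now put $\rho=\eta/(8N)$ and
\[
u(z)=\sum_k\nu_k\big(\Gamma-\log\max(|z-z_k|,\rho)\big),\qquad|z|\le e^\Gamma .
\]
Then $u(z_j)=(\mb G\bm\nu)_j$. The function $u$ is continuous, and it is subharmonic off the circles $|z-z_k|=\rho$ with $\nu_k>0$. Its maximum is therefore attained on one of these circles or on $|z|=e^\Gamma$. On the circle around $z_k$,
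\[
|u(z)-u(z_k)|\le(2\rho/\eta)\|\bm\nu\|_1=\|\bm\nu\|_1/(4N).
\]
On the outer circle, $|u(z)|\le2e^{-\Gamma}\|\bm\nu\|_1\le\|\bm\nu\|_1/(4N)$. With \eqref{eq:l1}, we obtain
\begin{equation}\label{eq:mp}
\max_j(\mb G\bm\nu)_j\le\max\Big\{0,\ \max_{k:\,\nu_k>0}(\mb G\bm\nu)_k\Big\}+\tfrac14\|\mb G\bm\nu\|_\infty .
\end{equation}

Let $\bm\xi$ be real with $\|\bm\xi\|_\infty\le1$, and put $\mb y=(\mb I+\mb G\mb D)^{-1}\mb G\mb D\bm\xi$. Then $\mb y=\mb G\bm\nu$ with $\bm\nu=\mb D(\bm\xi-\mb y)$. If $\nu_k>0$, then $y_k<1$. If $\nu_k<0$, then $y_k>-1$. Applying \eqref{eq:mp} to $\pm\bm\nu$ gives $\|\mb y\|_\infty\le1+\frac14\|\mb y\|_\infty$, which proves the first bound. The second follows from $(\mb I+\mb G\mb D)^{-1}=\mb I-(\mb I+\mb G\mb D)^{-1}\mb G\mb D$.\qed

\subsection{Proof of Lemma~\ref{lem:path}}\label{app:path}

The function \eqref{eq:energy} is strictly convex, and its entropy term keeps the minimizer inside the cube. Hence \eqref{eq:field} has exactly one solution, and clearly $\|\mb v(\beta)\|_\infty\le M$. By Lemma~\ref{lem:max} and the implicit function theorem, the solution is smooth in $\beta$.

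Differentiating \eqref{eq:field} gives
\[
\beta\,\frac{d\mb v}{d\beta}=-(\mb I+\mb G\mb D)^{-1}\mb G\mb D\mb v,\qquad\mb D=\beta\diag\sigma'(\beta\mb v).
\]
Write $\mb v=\mb v_1+\mb v_2$, where $\mb v_1$ keeps the entries with $|\beta v_j|\le\Lambda$. By the first bound of Lemma~\ref{lem:max}, $\mb v_1$ contributes at most $2\Lambda/\beta$ in the maximum norm. Since $|y|\sigma'(y)\le|y|e^{-|y|}\le e^{-|y|/2}$, we have $\|\mb D\mb v_2\|_\infty\le e^{-\Lambda/2}$. By the second bound, $\mb v_2$ contributes at most $3Me^{-\Lambda/2}=1$. Thus $\|d\mb v/d\beta\|_\infty\le3\Lambda/\beta^2$, and integration proves statement 1.

For statement 2, put $\mb v^\star=\mb v(\beta)$ and $E=\beta\|\mb v-\mb v^\star\|_\infty$, and take $\mb D$ from \eqref{eq:newton}. Then
\[
(\mb I+\mb G\mb D)(\mb v^+-\mb v^\star)=\mb G\big(\sigma(\beta\mb v^\star)-\sigma(\beta\mb v)-\mb D(\mb v^\star-\mb v)\big).
\]
The inequality $|\sigma''|\le\sigma'$ implies $|\sigma''(y+s)|\le e^{|s|}\sigma'(y)$. By Taylor's formula, the right-hand side equals $\mb G\mb D\bm\xi$ with $\|\bm\xi\|_\infty\le e^EE^2/(2\beta)$. Lemma~\ref{lem:max} now gives $\beta\|\mb v^+-\mb v^\star\|_\infty\le e^EE^2$. This is at most $E/3$ for $E\le1/4$.\qed

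\subsection{Proof of Theorem~\ref{th:nodes}}\label{app:nodes}

\emph{Cost of a step.} We have
\[
(\mb I+\mb G\mb D)^{-1}=\mb I-\mb G\mb D^{1/2}\big(\mb I+\mb D^{1/2}\mb G\mb D^{1/2}\big)^{-1}\mb D^{1/2}.
\]
The entries $\sqrt\beta/(2\cosh(\beta v_j/2))$ of $\mb D^{1/2}$ are computed accurately. The matrix in parentheses is at least $\mb I$, and by Lemma~\ref{lem:form} it admits a form of rank $O(b^2)$. By Lemma~\ref{lem:solve}, a step \eqref{eq:newton} from a moderate $\mb v$ is computed with error at most $1/(100N)$ in $O(Nb^6)$ operations. The algorithm makes $O(\Lambda\log M+\log N)=O(b^2)$ steps, so its cost is $O(Nb^8)$.

\emph{Following the path.} We claim that $\beta\|\mb v-\mb v(\beta)\|_\infty\le1/8$ at each test of the loop condition. In particular, $\mb v$ stays moderate. The claim holds initially because $\|\mb v(\beta)\|_\infty\le M$. After $\beta$ is increased, statement 1 of Lemma~\ref{lem:path} bounds the same quantity by $\frac{31}{30}\cdot\frac18+\frac1{10}<\frac14$. By statement 2, the computed Newton step reduces it to at most $\frac1{12}+\frac1{100}<\frac18$. This proves the claim.

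From now on, let $\mb v=\mb v(1)$ and $\bm\mu=\sigma(\mb v)$ denote the exact solution. The additional steps in line 5 reduce the error in $\mb v$ below $1/(60N)$. Hence $\|\widetilde{\bm\mu}-\bm\mu\|_\infty\le1/(16N)$ and $\|\bm\mu'-\bm\mu\|_1<1/4$.

\emph{The size of $\calJ$.} Equation \eqref{eq:field} reads
\begin{equation}\label{eq:c}
\mb v=\bm\varphi-\mb G^0\bm\mu-c\mb 1,\qquad c=\Gamma\Big(\sum_j\mu_j-r\Big).
\end{equation}
By the choice of $\Gamma$, we have $\|\bm\varphi-\mb G^0\bm\mu\|_\infty\le\Gamma/8-\log(8N)$. If $\sum_j\mu_j-r\ge1/8$, then every $\mu_j\le e^{v_j}\le1/(8N)$, which contradicts $r\ge1$. If $\sum_j\mu_j-r\le-1/8$, then every $1-\mu_j\le e^{-v_j}\le1/(8N)$, which contradicts $r<N$. Thus $|\sum_j\mu'_j-r|<3/8$, and so $n_N=r$. Each increment $n_j-n_{j-1}$ is $0$ or $1$, and therefore $|\calJ|=r$.

\emph{The potential of $\calJ$.} Put $L=\log(16N/\eta)$. If $j\in\calJ$, then $\mu'_j\ne0$, so $\mu_j\ge1/(16N)$ and $v_j\ge-L$. If $i\notin\calJ$, then $\mu'_i\ne1$, and in the same way $v_i\le L$.

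All partial sums of $\mb 1_\calJ-\bm\mu$ are at most $\frac12+\frac14<1$ in modulus. The entries of a row of $\mb G^0$ lie between $-\log2$ and $\log(8N/\eta)$. Read cyclically from the diagonal, they first decrease and then increase. The total variation of the row is thus at most $2L$, and summation by parts gives
\[
\|\mb G^0(\mb 1_\calJ-\bm\mu)\|_\infty\le3L .
\]
By \eqref{eq:omega}, $\log|\omega_m|\ge(\bm\varphi-\mb G^0\mb 1_\calJ)_m$, with equality for $m\notin\calJ$. Combining these facts with \eqref{eq:c}, we find
\[
\log|\omega_j|\ge c-4L\quad(j\in\calJ),\qquad\log|\omega_i|\le c+4L\quad(i\notin\calJ).
\]
This is the required inequality. The bound on $\mb C$ follows from $|z_i-z_j|\ge\eta$.\qed

\subsection{Proof of Theorem~\ref{th:image}}\label{app:image}

First we reduce (R) to (V). Put $P=(r+1)N$. The $P$-th roots of unity are at least $4/P$ apart, and they split into $r+1$ rotated grids. If one of them is within $1/P$ of $\zeta_k$, then all the others are at least $3/P$ away, so it is identified by rounding the argument of $\zeta_k$. Discard the grid that contains it. At most $r$ grids are discarded, and a remaining grid is at distance at least $1/P$ from every $\zeta_k$. On the unit circle, $1-\overline\zeta z=z\,\overline{(z-\zeta)}$. Two applications of Lemma~\ref{lem:sum} therefore give the numbers $\log g_{\mb a}(z_j)$ accurately. They are moderate.

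Next we transform the weight matrix. The matrix $\mb R_\alpha=\mb R+e^{-\ii\alpha}\mb e_1\mb e_N^\T$ satisfies $\mb R_\alpha\mb F=\mb F\diag(\overline{z_j})$. Also,
\[
\mb W-\mb R_\alpha\mb W\mb R_\alpha^*=(\mb W-\mb R\mb W\mb R^\T)-(\mb R_\alpha-\mb R)\mb W\mb R_\alpha^*-\mb R\mb W(\mb R_\alpha-\mb R)^* .
\]
This is a sum of $d+2$ matrices of rank one, and the two new ones are obtained from $\mb W\mb e_N$. Multiplying by $\mb F^*$ on the left and by $\mb F$ on the right gives the matrix with entries
\[
(1-\overline{z_j}z_k)\widehat W_{jk}=\overline{z_j}\,(z_j-z_k)\,\widehat W_{jk}.
\]
Hence $O(d)$ FFTs yield a representation of Cauchy rank $d+2$ for the off-diagonal part of $\widehat{\mb W}$. The diagonal is the difference between $\widehat{\mb W}\mb 1$, computed by FFTs, and the product of the off-diagonal part with $\mb 1$, computed by Lemma~\ref{lem:form}.

By Lemma~\ref{lem:grid}, the projection is $\mb F\mb y$, where $\mb y$ minimizes $\mb y^*\widehat{\mb W}\mb y-2\operatorname{Re}\widehat{\ts X}^*\widehat{\mb W}\mb y$ over $\calU_r(\mb w)$. The grid satisfies \eqref{eq:ass} with $\eta=1/N$, and \eqref{eq:coer} gives the required lower bound on the quadratic form. Proposition~\ref{prop:main} computes $\mb y$ accurately at the stated cost.\qed

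\subsection{Proof of Theorem~\ref{th:mgn}}\label{app:mgn}

The series $\ts S$ is moderate, since $\|\ts S\|\le2^b\|\ts S\|_{\mb W}\le2^b\|\ts X\|_{\mb W}$. It is computed accurately by the preceding proof. Statement 1 follows by applying that proof to $\mb a^2$, whose values are given by $2\log g_{\mb a}(z_j)$.

For statement 2, put $w_j=1/g_{\mb a}(z_j)$. The map $\bm\Delta\mapsto\mb u$ is a bijection from $\mathbb C^{r+1}$ onto $\calU_{r+1}(\mb w)$, and $r+1<N$. By \eqref{eq:Q} and Lemma~\ref{lem:grid}, the constraint in \eqref{eq:lm} says that
\[
\mb y=\widehat{\ts V}+\diag(\widehat{\ts S})\,\mb u\in\calU_r(\mb w).
\]
Let $\mb E=[\,\mb I:-\diag(\widehat{\ts S})\,]$. Then \eqref{eq:lm} is the problem of Proposition~\ref{prop:main} for the unknown $(\mb y,\mb u)\in\calU_r(\mb w)\times\calU_{r+1}(\mb w)$, with
\[
\mb H=\mb E^*\widehat{\mb W}\mb E+\diag(\mb 0,\lambda\mb I),\qquad\mb f=\mb E^*\widehat{\mb W}(\widehat{\ts X}-\widehat{\ts S}).
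\]
The blocks of $\mb H$ have Cauchy rank at most $d+2$. If the quadratic form of $\mb H$ is at most $1$ at $(\mb y,\mb u)$, then $\|\mb u\|\le\lambda^{-1/2}$ and
\[
\|\mb y\|_{\widehat{\mb W}}\le1+\|\diag(\widehat{\ts S})\mb u\|_{\widehat{\mb W}} .
\]
By \eqref{eq:coer}, $\mb y$ is then moderate. So the form has the required lower bound, and the solution is unique. Proposition~\ref{prop:main} computes $\mb y$ and $\mb u$, and hence $\ts V$, accurately.

Statement 3 follows from $\log g_{\mb a+\gamma\bm\Delta}(z_j)=\log g_{\mb a}(z_j)+\log(1+\gamma u_j)$ modulo $2\pi\ii$.\qed

\end{document}
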